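# EXACT TERMINATION BOUNDS FOR LOW-RANK DIRECTION-SET UPDATES ON QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central differences along $n$ directions provide a gradient and $n$ curvatures. The number of iterations needed to minimize a strictly convex quadratic from such data, in exact arithmetic, is determined for all $n$ and $r$ when each update of the directions consists of a column scaling and a correction of rank $r$. If the correction is added to the matrix of directions, the number is asymptotically $n$, $n/2$ and $n/3$ for $r=0,1,2$, and $(2-\sqrt3)n$ for every $r\ge3$. If a triangular factor is maintained under symmetric corrections, it is asymptotically $n/3$ for $r=1$ and $(1-1/\sqrt2)n$ for every $r\ge2$. The lower bounds cover adaptive and randomized methods with unlimited memory. Three Householder reflections per iteration, which leave the iterates unchanged, enable the BFGS method with exact line searches to determine the Hessian of almost every quadratic in $(2-\sqrt3)n+\mathcal O(1)$ iterations. The cost and conditioning of the final interpolation are not considered.

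**Key words.** Direction-set updates, derivative-free optimization, quasi-Newton method, finite termination, lower bounds, quadratic interpolation.

**AMS subject classifications.** 65K05, 90C53, 90C56, 90C60.

## 1. Introduction.

Termination on quadratic functions is a traditional test of conjugate direction and quasi-Newton methods, and with gradients alone the standard is $n$ iterations. A method that estimates its gradients by central differences has more information. If $s_1,\dots,s_n$ are the columns of an invertible matrix $S$ and $f$ is quadratic with Hessian $G$, then

$$s_j^T\nabla f(x)=\tfrac12[f(x+s_j)-f(x-s_j)],\qquad s_j^TGs_j=f(x+s_j)-2f(x)+f(x-s_j). \tag{1.1}$$

Coope [7] used the curvatures in (1.1) to scale the directions in the BFGS method. Coope and Hutchinson [8] combined them with weak and strong quasi-Newton conditions, and observed that one update can give the exact Hessian when $n\le3$. They left open how much efficiency can be gained in general. This paper finds the largest gain in finite termination that is possible with updates of their form.

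Two classes are considered. An update in *product form of rank $r$* is

$$S^+=SD+C,\qquad \operatorname{rank}(C)\le r, \tag{1.2}$$

where $D$ is diagonal. In a *triangular update of rank $r$*, both $S$ and $S^+$ are upper triangular and

$$S^+S^{+T}=S(D+W)S^T,\qquad W=W^T,\quad \operatorname{rank}(W)\le r. \tag{1.3}$$

All direction sets are required to be invertible. The updates of [8] have the form (1.2), or the form (1.3) if triangularity is restored. The rank is zero for rescaling, one for the weak updates and two for the strong update. It increases by one in the exceptional case where the diagonal term is not positive definite.

Let $K_P(n,r)$ and $K_T(n,r)$ be the least numbers of iterations in which a method using (1.2) or (1.3), respectively, can find the minimizer of every strictly convex quadratic. Exact formulas are given in Sections 3 and 4. Their leading terms are as follows.

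| | $r=0$ | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|---|
| $K_P(n,r)$ | $n$ | $n/2$ | $n/3$ | $(2-\sqrt3)n$ |
| $K_T(n,r)$ | $n$ | $n/3$ | $(1-1/\sqrt2)n$ | $(1-1/\sqrt2)n$ |

Thus the choice of factor, which has no effect on the current quadratic model, changes the rate at which later models can improve. For every $n$, rank three is as good as an arbitrary new direction set, and rank two is as good as an arbitrary new triangular one.

Lower bounds for quadratic minimization from gradients or matrix-vector products can be found in [2], [9], [12], and bounds for function values in [10]. Rabin [16] obtained an exact count for solving general linear equations by scalar products. These results do not treat the data (1.1) under a restriction on successive direction sets. Byrd, Schnabel and Shultz [4] obtain extra Hessian information in a quasi-Newton method from extra gradient evaluations, whereas none are made here. The accuracy of models built on a single set of points $x,\ x\pm s_j$ is examined in [6]. For $r=0$ the dimension count below is the one associated with Ledermann's bound in factor analysis [11].

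## 2. Interpolation conditions and finite termination.

Throughout, $n\ge2$ and

$$f(x)=f(x_0)+g^T(x-x_0)+\tfrac12(x-x_0)^TG(x-x_0),$$

where $G$ is positive definite. A *run* of $k$ iterations consists of steps $p_t=x_t-x_{t-1}$, $1\le t\le k$, and direction sets $S_0,\dots,S_k$. Applying (1.1) at each $x_t$ with the directions $S_t$ gives data equivalent to $f(x_0)$, $g$ and

$$Gp_t\quad(1\le t\le k),\qquad \operatorname{diag}(S_t^TGS_t)\quad(0\le t\le k). \tag{2.1}$$

A method may choose its steps and updates by any Borel measurable rules, using all earlier data and random numbers. It finishes by naming a point $\hat x$. For the lower bounds it may be told $Gp_t$ as soon as it chooses the direction of $p_t$, so line searches are included. The change of variables $x=x_0+S_0x'$ preserves both classes of updates, and we take $S_0=I$.

Let $\mathcal S_m$ be the space of symmetric $m\times m$ matrices. Write $\tau(m)=m(m+1)/2$ for $m\ge0$, and $\tau(m)=0$ for $m<0$. The *defect* of a run is the dimension of the space of matrices $E\in\mathcal S_n$ satisfying

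$$Ep_t=0\quad(1\le t\le k),\qquad \operatorname{diag}(S_t^TES_t)=0\quad(0\le t\le k). \tag{2.2}$$

If the defect is zero then (2.1) determines $G$, and hence the minimizer. An adaptive method might hope to find the minimizer sooner. The following auxiliary result, a resisting oracle argument in the manner of [12], excludes this.

**Lemma 2.1.** *Fix $g\ne0$. Suppose that a method makes at most $k$ iterations and that all its runs have positive defect. Then, for almost every positive definite $G$, the point $\hat x$ is the minimizer with probability zero. If the method is deterministic, then for every $\delta>0$ there is a positive definite $G$ for which*

$$f(x_0)-f(\hat x)\le\delta\,[f(x_0)-\min f]. \tag{2.3}$$

*Proof.* Suppose first that the method is deterministic, and regard (2.1) as a sequence of scalar linear measurements. At each stage the symmetric matrices consistent with the answers form an affine space $\mathcal A$. All its positive definite members produce the same run up to that stage.

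Consider the semialgebraic set

$$\mathcal Z=\{G\in\mathcal S_n:\ Gv=0\text{ for some unit vector }v\text{ with }g^Tv=0\}.$$

Its dimension is at most $(n-2)+(\tau(n)-n)=\tau(n)-2$. Call $\mathcal A$ *good* if $\dim(\mathcal Z\cap\mathcal A)\le\dim\mathcal A-2$, where the empty set has dimension $-\infty$. The initial space $\mathcal S_n$ is good.

A measurement that is not constant on a good space divides it into parallel slices, all but finitely many of which are good. Indeed, the values giving bad slices form a semialgebraic subset of the line. If this subset were infinite it would contain an interval, and then $\dim(\mathcal Z\cap\mathcal A)\ge\dim\mathcal A-1$. (See [1] for these properties of dimension.) Answers can therefore be chosen so that every $\mathcal A$ is good and contains a positive definite matrix.

Let $\mathcal A$ be any final space with these two properties. Its dimension is the defect, which is positive. Its positive definite members form an open convex subset, and this subset is proper because the positive definite cone contains no line. The relative boundary therefore has dimension $\dim\mathcal A-1$ and contains a matrix $G_0\notin\mathcal Z$.

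The matrix $G_0$ is singular, and a null vector $v$ satisfies $g^Tv\ne0$. As $G\to G_0$ through positive definite members of $\mathcal A$,

$$f(x_0)-\min f=\tfrac12g^TG^{-1}g\ge\frac{(g^Tv)^2}{2v^TGv}\to\infty .$$

Meanwhile $\hat x$ is fixed, so $f(x_0)-f(\hat x)$ is bounded. This proves (2.3).

It also shows that the affine equation $G(\hat x-x_0)=-g$ does not hold throughout a good final space, so it holds only on a null subset of that space. Apply Fubini's theorem to the slices, working backwards through the measurements. It follows that the method succeeds only on a null subset of $\mathcal S_n$. For a randomized method, fix the random numbers and apply Fubini's theorem once more. □

Consequently $K_P$ and $K_T$ are the least values of $k$ for which the defect can be zero. With fewer iterations, failure occurs for almost every $G$, including almost every $G$ near the identity. Three tools will be used to construct runs of small defect.

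*Linearization.* Write $u\odot v=\frac12(uv^T+vu^T)$. For subspaces, the same symbol denotes the span of all such products. Let $q=n-k$, and let $A=[v_1,\dots,v_n]$ be any $q\times n$ matrix of rank $q$. Choose the steps to be a basis of its null space. The symmetric solutions of $Ep_t=0$ are then the matrices $A^TFA$, $F\in\mathcal S_q$. Hence the defect is the codimension in $\mathcal S_q$ of the span of the matrices $As\odot As$, where $s$ ranges over all the directions used.

Suppose that the direction sets depend on a parameter $\epsilon$, with $S_t=S_{t-1}+\epsilon C_t+\mathcal O(\epsilon^2)$. Subtract the matrices $As\odot As$ belonging to successive versions of column $j$, and divide by $2\epsilon$. Since a limit cannot increase rank, the defect for small $\epsilon\ne0$ is at most the codimension of the span of

$$v_j\odot v_j,\qquad v_j\odot AC_te_j\qquad(1\le j\le n,\ 1\le t\le k). \tag{2.4}$$

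*Generic parameters.* Real parameters are called *generic* if they are algebraically independent over the rationals. A matrix of polynomials with rational coefficients has its greatest rank at generic values, and permuting those values does not alter the rank. Also, the matrices $v\odot v$ span $\mathcal S_q$. Adjoining $v\odot v$ for a new generic vector $v$ therefore reduces a positive codimension by one.

*Independent representatives.* Let $X,L_1,\dots,L_m$ be subspaces of $\mathcal S_q$, and put

$$\phi(J)=\dim\Big(X+\sum_{i\in J}L_i\Big)+m-|J|,\qquad J\subseteq\{1,\dots,m\}.$$

Rado's theorem [17], in the form given by Perfect [14], states that the largest dimension spanned by $X$ and one element from each $L_i$ is $\min_J\phi(J)$. The following use of symmetry is familiar from the theory of principal partitions of matroids (see, for example, [5]).

**Lemma 2.2.** *If $\phi$ is invariant under a group of permutations of $\{1,\dots,m\}$, then its minimum is attained on a union of orbits. If the group is transitive, the minimum is*

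$$\min\Big\{\dim X+m,\ \dim\Big(X+\sum_{i=1}^mL_i\Big)\Big\}.$$

*Proof.* Since $\phi(J\cup J')+\phi(J\cap J')\le\phi(J)+\phi(J')$, the union of two minimizers is a minimizer. The union of all minimizers is thus a minimizer, and it is invariant. For a transitive group it is either empty or the whole set. □

## 3. Updates in product form.

There are two obstacles to determining $G$. The first is the number of conditions. The solutions of $Ep_t=0$, $1\le t\le k$, form a space of dimension at least $\tau(n-k)$, and there are $(k+1)n$ curvatures. Thus

$$\text{defect}\ge\tau(n-k)-(k+1)n. \tag{3.1}$$

The second comes from the update. Let $N$ be the span of the steps and of the columns of all the corrections in (1.2), so that $\dim N\le(r+1)k$. By induction, column $j$ of every $S_t$ is a multiple of $e_j$ plus a vector in $N$. A symmetric matrix that annihilates $N$ and has zero diagonal therefore satisfies (2.2). Hence

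$$\text{defect}\ge\tau(n-(r+1)k)-n. \tag{3.2}$$

The next theorem shows that there are no other obstacles.

**Theorem 3.1.** *Let $r\ge0$ and $1\le k<n$. The least defect of a run of $k$ iterations with updates (1.2) is*

$$\max\{0,\ \tau(n-k)-(k+1)n,\ \tau(n-(r+1)k)-n\}. \tag{3.3}$$

*It is attained by steps and direction sets that do not depend on $f$.*

*Proof.* Only attainment remains to be shown. Let $q=n-k$. Choose $n+rk$ jointly generic vectors in $\mathbf R^q$. Use $n$ of them as $v_1,\dots,v_n$, and divide the others into $k$ groups of $r$, spanning subspaces $U_1,\dots,U_k$. Put

$$X=\operatorname{span}\{v_j\odot v_j\},\qquad L_{tj}=v_j\odot U_t .$$

Then $\dim X=\min\{n,\tau(q)\}$.

The $v_j$ span $\mathbf R^q$, so the sum of all the $L_{tj}$ is $\mathbf R^q\odot(U_1+\dots+U_k)$. This space has codimension $\tau(q-rk)$. Adding the $n$ generic matrices that span $X$ reduces the codimension to $\max\{0,\tau(q-rk)-n\}$.

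Permuting the indices $t$, or the indices $j$, only permutes generic parameters. Thus $\phi$ is invariant under a group that is transitive on the $kn$ pairs $(t,j)$. By Rado's theorem and Lemma 2.2, there are vectors $u_{tj}\in U_t$ such that $X$ and the matrices $v_j\odot u_{tj}$ span a space of codimension (3.3).

Let $A^\dagger$ be a right inverse of $A$, and define

$$C_t=A^\dagger[u_{t1},\dots,u_{tn}],\qquad S_t=S_{t-1}+\epsilon C_t .$$

Each $C_t$ has rank at most $r$, and each $S_t$ is invertible for small $\epsilon$. The result follows from (2.4). □

**Corollary 3.2.** *$K_P(n,r)$ is the least integer $k\ge0$ for which*

$$\tau(n-k)\le(k+1)n\qquad\text{and}\qquad\tau(n-(r+1)k)\le n. \tag{3.4}$$

*It has the same value for all $r\ge3$, and*

$$K_P(n,r)=\max\Big\{(2-\sqrt3)n,\ \frac{n-\sqrt{2n}}{r+1}\Big\}+\mathcal O(1).$$

*Proof.* The conditions fail for $k=0$ and hold for $k=n-1$, so the first statement follows from Lemma 2.1 and Theorem 3.1. Solving the two quadratic inequalities gives the last statement.

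It remains to show that the first inequality implies the second when $r=3$. This is clear if $m=n-4k\le0$. Otherwise,

$$\tau(n-k)-kn=\tau(m)+\tfrac12k^2+2km+\tfrac32k\ge\tau(m),$$

and the left side is at most $n$. □

For $n=3$ and $r=0$ the corollary gives one iteration, in agreement with [8, Section 4]. One iteration also suffices for $n=4$ with rank one, and for $n=5$ with rank two. It does not suffice for $n=6$ with any rank. For $n=1000$ and $r=0,1,2,3$, the numbers are $956$, $478$, $319$ and $268$.

The proof of (3.2) is unaffected if (1.2) contains a further term whose columns lie in the span of the steps. In particular, a method whose updates are $S^+=SD+pz^T$, where $p$ is a step, needs at least

$$K_P(n,0)=n-\sqrt{2n}+\mathcal O(1)$$

iterations. All its curvatures after the first $n$ could have been calculated from the other data. This applies to the weak update (2.5) of [8] taken along the step. It also applies to the product form of the BFGS update [3], with or without rescaling.

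## 4. Updates that keep S triangular.

Restoring triangularity may change a scaled direction set by a matrix of large rank, so (3.2) no longer applies when $r\ge1$. For $r=0$ the update only rescales columns, and $K_T(n,0)=K_P(n,0)$.

Triangularity has its own cost. In a run of $k\le n$ iterations, the curvatures along the first $k$ columns involve only the leading $k\times k$ block of $G$. They give at most $\tau(k)$ independent conditions. With $q=n-k$, zero defect therefore requires

$$\tau(q)\le\tau(k)+(k+1)q,\qquad\text{or equivalently}\qquad q^2\le\tau(n). \tag{4.1}$$

This holds for any sequence of upper triangular direction sets.

For the constructions, let $S_t=S_{t-1}R_t$, where $R_t$ is upper triangular with positive diagonal and $R_tR_t^T=I+\epsilon W_t$. Then $R_t=I+\epsilon C_t+\mathcal O(\epsilon^2)$, where $C_t$ is upper triangular and $C_t+C_t^T=W_t$. By (2.4), it suffices to span $\mathcal S_q$ by the matrices $v_j\odot v_j$ and

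$$M_{tj}=v_j\odot\sum_{i<j}(W_t)_{ij}v_i\qquad(1\le t\le k,\ 1\le j\le n). \tag{4.2}$$

Both constructions recover a band of entries by grouping indices modulo $k$, as is done in the estimation of sparse Hessians [15].

**Theorem 4.1.** $K_T(n,1)=\lceil(n-1)/3\rceil$.

*Proof.* Suppose that $n\ge3k+2$. Partition the indices into a first block of size $2k+1$ and a second block of size at least $k+1$.

Any update (1.3) can be written $S^+=SR$, with $R$ upper triangular and $RR^T=D+W$. Then $R_{12}R_{22}^T=W_{12}$, so $R_{12}$ has rank at most one. Also

$$S^+_{12}=S_{11}R_{12}+S_{12}R_{22}.$$

Since $S_0=I$, the columns of all the off-diagonal blocks of $S_0,\dots,S_k$ lie in one subspace $U$ of dimension at most $k$.

Choose $y\ne0$ orthogonal to $U$ and to the first blocks of the $k$ steps. Choose $z\ne0$ orthogonal to their second blocks. The matrix

$$E=\begin{bmatrix}0&yz^T\\zy^T&0\end{bmatrix}$$

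annihilates every step. Each direction $s$ has either its second block zero or its first block in $U$, so $s^TEs=0$. The defect is therefore positive.

Conversely, let $k=\lceil(n-1)/3\rceil$, so that $q\le2k+1$. Take $W_t=h_th_t^T$, where component $i$ of $h_t$ is $\lambda^i$ if $i\equiv t\pmod k$ and is $1$ otherwise. For $j>t$, a multiple of $M_{tj}$ tends to $v_j\odot v_i$ as $\lambda\to\infty$, where $i$ is the largest index below $j$ that is congruent to $t$. These limits include every $v_i\odot v_j$ with $1\le j-i\le k$.

Let $v_1,\dots,v_{q+k}$ run cyclically through the coordinate vectors of $\mathbf R^q$. Any two residues modulo $q$ are at cyclic distance at most $k$. The limits and the matrices $v_j\odot v_j$ consequently span $\mathcal S_q$. Taking $\lambda$ large and then $\epsilon$ small gives zero defect. □

With rank two the bound (4.1) is attained. The first $q$ columns are used to recover a band, and Lemma 2.2 is applied to the remaining $k$ columns.

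**Theorem 4.2.** *For every $r\ge2$,*

$$K_T(n,r)=n-\Big\lfloor\sqrt{n(n+1)/2}\Big\rfloor .$$

*Proof.* The lower bound is (4.1). Let $k$ be the stated value, so that $k\ge1$, $q\ge1$ and (4.1) holds. If $q>k$ then $\tau(q-k-1)=\tau(q)-(k+1)q+\tau(k)$. Hence, in all cases,

$$\tau(q-k-1)\le k^2+k. \tag{4.3}$$

Since $\tau(2k)>k^2+k$, it follows that $q\le3k$.

For vectors $y_{ti}\in\mathbf R^2$, define symmetric matrices of rank at most two by

$$(W_t)_{ij}=y_{ti}^T\begin{bmatrix}0&1\\1&0\end{bmatrix}y_{tj}.$$

Take $v_i=e_i$ for $i\le q$. Take $v_{q+1},\dots,v_n$ and the $y_{ti}$ with $i\le q$ to be jointly generic. Put

$$X_1=\operatorname{span}\{v_j\odot v_j,\ M_{tj}:\ j\le q,\ 1\le t\le k\},\qquad U_t=\Big\{\sum_{i\le q}(y_{ti}^Tw)e_i:\ w\in\mathbf R^2\Big\},$$

and let $L_{tj}=v_j\odot U_t$ for $j>q$. We first show that

$$\operatorname{codim}X_1\le\tau(q-k-1),\qquad X_1+\sum_{t}\sum_{j>q}L_{tj}=\mathcal S_q. \tag{4.4}$$

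Both statements are lower bounds on ranks, so it is enough to verify them for special values of the $y_{ti}$.

Fix $t$, and call the indices $t,t+k,t+2k,\dots$ not exceeding $q$ *marked*. Give them the types $1,2,1,2,\dots$ in turn. Give each unmarked index $i$ with $t<i\le q$ the type opposite to that of the last marked index before it. Let $y_{ti}$ be the coordinate vector of $\mathbf R^2$ corresponding to the type of $i$, multiplied by $\lambda^i$ if $i$ is marked. Set $y_{ti}=0$ for $i<t$.

Every $j$ with $t<j\le q$ has the opposite type to the last marked index $i<j$. Therefore a multiple of $M_{tj}$ tends to $e_j\odot e_i$ as $\lambda\to\infty$. As $t$ varies, these limits and the diagonal matrices span all symmetric matrices supported on the band $|i-j|\le k$. This gives the first statement of (4.4).

Next take $w$ to be either coordinate vector in the definition of $U_t$. After normalization, the limits include $e_i$ for the last marked index of each type that occurs. As $t$ varies they include every $e_i$ with $z<i\le q$, where $z=\max\{0,q-2k\}\le k$. To prove the second statement, it is thus enough to show that $F=0$ whenever $F\in\mathcal S_q$ satisfies

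$$F_{il}=0\quad(|i-l|\le k),\qquad e_i^TFv_j=0\quad(z<i\le q<j\le n).$$

The $k$ vectors $v_j$, $j>q$, are generic. A row $i>z$ of $F$ must therefore vanish if it has at most $k$ nonzero entries. Consider these rows in increasing order. If the earlier ones vanish, then by symmetry row $i$ is supported on

$$\{l:\ 1\le l\le\min(z,i-k-1)\}\ \cup\ \{l:\ i+k<l\le q\}.$$

Each of these sets has at most $k$ elements. If both are nonempty, their total size is at most

$$(i-k-1)+(q-i-k)=q-2k-1<k.$$

Thus all rows $i>z$ vanish. The remaining $z\times z$ block lies inside the band, so $F=0$. This proves (4.4).

Return to the generic parameters, and let $X$ be spanned by $X_1$ and the $k$ matrices $v_j\odot v_j$, $j>q$. By (4.3) and (4.4), $X$ has codimension at most $k^2$. There are $k^2$ spaces $L_{tj}$, and together with $X$ they span $\mathcal S_q$. Permutations of $t$ and of the indices $j>q$ preserve $\phi$ and act transitively on the pairs $(t,j)$. Rado's theorem and Lemma 2.2 give vectors $u_{tj}\in U_t$ such that $X$ and the matrices $v_j\odot u_{tj}$ span $\mathcal S_q$.

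Finally, write $u_{tj}=\sum_{i\le q}(y_{ti}^Tw_{tj})e_i$. For $j>q$, let $y_{tj}$ be $\eta w_{tj}$ with its two components exchanged. This leaves $X$ unchanged and gives

$$M_{tj}=\eta\,v_j\odot u_{tj}+\mathcal O(\eta^2)\qquad(j>q).$$

Taking first $\eta$ and then $\epsilon$ small and nonzero gives zero defect. □

For $n=1000$, triangular updates of ranks one and two need $333$ and $293$ iterations, compared with $478$ and $319$ in product form. At rank three the comparison is reversed, the numbers being $293$ and $268$.

## 5. Reflections and the BFGS formula.

The runs constructed so far were designed only to collect information. We now show that the leading terms for the product form can be attained along the iterates of a standard minimization method. The freedom used is one noted in [8, Section 2]: replacing $S$ by $SQ$, with $Q$ orthogonal, does not change the inverse Hessian approximation $SS^T$.

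The BFGS update can be applied to any factor $S$ in the form $(I-pz^T)S$, where $p$ is the step and $z$ is a suitable vector [3]. Starting from $S=I$, with (1.1) applied at $x_0$, consider the following iteration.

1. Make an exact line search from $x_{t-1}$ along $-SS^T\nabla f(x_{t-1})$ to obtain $x_t$.
2. Replace $S$ by $SQ_t$, where $Q_t$ is a product of $r$ Householder reflections.
3. Apply (1.1) at $x_t$ with the resulting directions $S_t$.
4. Apply the BFGS update to $S$.

Step 2 requires $\mathcal O(rn^2)$ operations and no function values, and it does not affect the iterates. These are the conjugate gradient iterates [13]. Hence the first $k$ steps span

$$\mathcal K=\operatorname{span}\{g,Gg,\dots,G^{k-1}g\}$$

whenever this space has dimension $k$.

**Theorem 5.1.** *Let $r\ge1$ and $k<n$ satisfy*

$$rk\le n,\qquad(r+1)k\ge n+r,\qquad\tau(n-k)\le k(n-r). \tag{5.1}$$

*For almost every choice of the Householder vectors and almost every strictly convex quadratic, the data from $k$ iterations determine $G$.*

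*Proof.* Suppose that $\dim\mathcal K=k$. By induction, the columns of $S_t-Q_1\cdots Q_t$ lie in $\mathcal K$. Thus (2.2) is equivalent to

$$EG^ig=0\quad(0\le i<k),\qquad\operatorname{diag}\big((Q_1\cdots Q_t)^TE\,Q_1\cdots Q_t\big)=0\quad(0\le t\le k).$$

The coefficients are rational functions of $G$, $g$ and the Householder vectors. It is therefore enough to find one choice for which $\dim\mathcal K=k$ and the only solution is $E=0$.

Every $k$-dimensional subspace occurs as $\mathcal K$: take it to be spanned by eigenvectors of $G$ with distinct eigenvalues, and let $g$ be their sum. We may consequently take $\mathcal K$ to be the null space of a generic $q\times n$ matrix $A=[v_1,\dots,v_n]$, where $q=n-k$.

Choose disjoint index sets $I_1,\dots,I_k$ of size $r$. For $Q_t$ use the Householder vectors

$$e_i-\tfrac12\epsilon\sum_{j\notin I_t}c_{ij}e_j,\qquad i\in I_t .$$

At $\epsilon=0$, the matrix $Q_t$ changes the signs of the coordinates in $I_t$. For $j\notin I_t$,

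$$Q_te_j=e_j+\epsilon\sum_{i\in I_t}c_{ij}e_i+\mathcal O(\epsilon^2).$$

The subtraction that led to (2.4) now gives $\pm v_j\odot\sum_{i\in I_t}c_{ij}v_i$ in the limit. By the choice of the $c_{ij}$, this can be any element of

$$L_{tj}=v_j\odot U_t,\qquad U_t=\operatorname{span}\{v_i:i\in I_t\}.$$

There are $m=k(n-r)\ge\tau(q)$ such spaces. It remains to choose representatives that span $\mathcal S_q$, and we apply Rado's theorem with $X=0$.

The function $\phi$ is preserved by permutations of the sets $I_t$, of the indices within each set, and of the remaining $z=n-rk$ indices. There are at most two orbits. The first, $J_1$, consists of the pairs $(t,j)$ with $j\in I_{t'}$ for some $t'\ne t$. The second, $J_2$, consists of the other $kz$ pairs.

For fixed $t$, the orbit $J_1$ involves $r(k-1)\ge q$ vectors $v_j$, and these span $\mathbf R^q$. Also $\sum_tU_t=\mathbf R^q$. The spaces indexed by $J_1$ therefore span $\mathcal S_q$. If $r=1$ each space is a line, and the proof is complete.

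If $r\ge2$ then $q-z=(r-1)k\ge k$. The spaces indexed by $J_2$ have sum $\mathbf R^q\odot Z$, where $Z$ is spanned by the remaining $z$ vectors. Its dimension is

$$\tau(q)-\tau(q-z)\ge z(q-z+1)\ge|J_2|.$$

Hence $\phi(J_2)\ge m$. Moreover $\phi(\emptyset)=m$, and $\phi(J)\ge\tau(q)$ whenever $J\supseteq J_1$. Lemma 2.2 gives $\min\phi\ge\tau(q)$, as required. □

For large $n$ and $r=1,2,3$, conditions (5.1) hold with $k$ equal to $n/2$, $n/3$ and $(2-\sqrt3)n$, respectively, up to $\mathcal O(1)$. A Newton step then reaches the minimizer. These leading terms are optimal, by (3.1) and the last paragraph of Section 3. When $n=1000$, three reflections give the Hessian after $269$ iterations. No choice of direction sets can give it in fewer than $268$, and without reflections at least $956$ are needed.

The effect of one reflection can be seen directly. If $S^+=S(I-2ww^T)$, $\|w\|=1$ and $u=Sw$, then the curvature along column $j$ changes by

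$$-4w_j\,u^TG(s_j-w_ju).$$

The vectors $s_j-w_ju$ span a hyperplane, and $u^TGp$ is known for each step $p$. If no $w_j$ is zero and some step lies outside the hyperplane, the data determine $Gu$. One reflection thus supplies a second quasi-Newton condition.

## 6. Concluding remarks.

For finite termination on quadratics, the curvatures supplied by central differences reduce the number of iterations by an asymptotic factor of at most $2+\sqrt3$. Corrections of rank three attain this factor. At the ranks normally used in [8], the limits for the weak and strong updates are $2$ and $3$ in product form, and $3$ and $2+\sqrt2$ with a triangular factor. The lower bounds apply to the least-change formulas of [8], but it is not claimed that those particular formulas attain them.

All the results assume exact arithmetic, and inequality (2.3) may require very ill-conditioned Hessians. In the upper bounds, $G$ is recovered from a linear system with $\tau(n-k)$ unknowns. Whether random reflections make this system well conditioned, and whether it can be solved in $\mathcal O(n^2)$ operations per iteration, remain open.

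## REFERENCES

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[3] K.W. Brodlie, A.R. Gourlay, and J. Greenstadt. Rank-one and rank-two corrections to positive definite matrices expressed in product form. *J. Inst. Math. Applics.*, 11:73–82, 1973.

[4] R.H. Byrd, R.B. Schnabel, and G.A. Shultz. Parallel quasi-Newton methods for unconstrained optimization. *Math. Programming*, 42:273–306, 1988.

[5] P.A. Catlin, J.W. Grossman, A.M. Hobbs, and H.-J. Lai. Fractional arboricity, strength, and principal partitions in graphs and matroids. *Discrete Appl. Math.*, 40:285–302, 1992.

[6] Y. Chen, W. Hare, and L. Roberts. Accuracy and relationships of quadratic models in derivative-free optimization. arXiv:2605.12819, 2026.

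[7] I.D. Coope. A conjugate direction implementation of the BFGS algorithm with automatic scaling. *J. Austral. Math. Soc. Ser. B*, 31:122–134, 1989.

[8] I.D. Coope and D. Hutchinson. Direction-set updates for derivative-free optimization. *Advanced Modeling and Optimization*, 11(1), 2009.

[9] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. In *Proceedings of the 39th Conference on Learning Theory*, PMLR 336:1737–1770, 2026.

[10] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[11] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 2:85–93, 1937.

[12] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, Chichester, 1983.

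[13] J. Nocedal and S.J. Wright. *Numerical Optimization.* Springer, New York, 2nd edition, 2006.

[14] H. Perfect. A generalization of Rado's theorem on independent transversals. *Proc. Cambridge Philos. Soc.*, 66:513–515, 1969.

[15] M.J.D. Powell and Ph.L. Toint. On the estimation of sparse Hessian matrices. *SIAM J. Numer. Anal.*, 16:1060–1074, 1979.

[16] M.O. Rabin. Solving linear equations by means of scalar products. In R.E. Miller and J.W. Thatcher, editors, *Complexity of Computer Computations*, pages 11–20. Plenum, New York, 1972.

[17] R. Rado. A theorem on independence relations. *Quart. J. Math. Oxford*, 13:83–89, 1942.
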